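# Sharp rates for divergence penalization in bilinear control of eddy current equations with generic smooth states

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Yousept's optimal control problem for the conductivity in the time-harmonic eddy current equations, in which the Coulomb gauge is penalized with a weight $\tau$. Convergence of the penalized solutions is known, but without a rate. Let the boundary and the permeability be smooth, and let the unique optimal solution consist of a nonconstant conductivity $\sigma^\star$ and a smooth state. We obtain sharp rates for almost every such state and all frequencies outside a locally finite set. If $\sigma^\star$ is piecewise smooth and jumps across disjoint smooth interior interfaces, then the control error, the divergence, and the error in the optimal value have the exact orders $\tau^{-1/4}$, $\tau^{-3/4}$, and $\tau^{-1/2}$. If $\sigma^\star$ is of class $H^1$ near the boundary, the rate characterizes its membership in $H^s$, $0<s\le 1/2$. The uniqueness hypothesis is automatic at low frequencies. For Lipschitz domains and bounded permeabilities, we prove lower bounds, and we show that the gauge constraint has no $L^2$ multiplier when the conductivity jumps.

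**Keywords:** PDE-constrained optimization, eddy current equations, discontinuous conductivity, divergence penalization, convergence rates, Hörmander condition.

**MSC 2020:** 35Q61, 49K20, 49M41

## 1 Introduction

The eddy current equations describe electromagnetic fields at low frequencies. When the conductivity may vanish, a gauge condition is needed to fix the magnetic vector potential. If the conductivity is a control, this condition becomes a state constraint.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain with connected boundary $\Gamma$ and outward normal $n$. Yousept [21] introduced the problem

$$\min\ J(y,\sigma):=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\varkappa2\int_\Omega\sigma^2\,dx \tag{P}$$

subject to

$$\operatorname{curl}\mu^{-1}\operatorname{curl}y-\hat c\,\nabla\operatorname{div}y+i\omega\sigma y=j\ \text{ in }\Omega,\qquad y\times n=0\ \text{ on }\Gamma,\qquad 0\le\sigma\le\sigma_{\max}, \tag{1.1}$$

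and $\operatorname{div}y=0$. Here $\varkappa,\hat c,\omega,\sigma_{\max}$ are positive constants, the permeability $\mu$ lies between two positive constants, and $j,y_d\in L^2(\Omega;\mathbb C^3)$. He approximated (P) by

$$\min\ J(y,\sigma)+\frac\tau2\int_\Omega|\operatorname{div}y|^2\,dx\quad\text{subject to (1.1)}. \tag{P$^\tau$}$$

His main result [21, Theorem 4.2] states that solutions $(y_\tau,\sigma_\tau)$ of (P$^\tau$) converge strongly, along a subsequence, to a solution $(y^\star,\sigma^\star)$ of (P).

Our aim is to find the speed of this convergence. Some assumption is necessary, because the convergence can be arbitrarily slow (Example 5.1). We parametrize the source by a feasible pair,

$$j=\operatorname{curl}\mu^{-1}\operatorname{curl}y^\star+i\omega\sigma^\star y^\star, \tag{1.2}$$

as is done in Examples 5.1–5.4 of [21]. Let $\Gamma$ and $\mu$ be smooth, and fix a nonconstant admissible $\sigma^\star$. Theorem 5.1 applies to almost every smooth $y^\star$, in the sense of prevalence, and to all $\omega$ outside a locally finite set. It assumes that $(y^\star,\sigma^\star)$ is the unique solution of (P), which we prove for small $\omega$. For piecewise smooth $\sigma^\star$ with jumps across disjoint smooth interior interfaces, it gives

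$$\|\sigma_\tau-\sigma^\star\|_{L^2}\asymp\tau^{-1/4},\qquad \|\operatorname{div}y_\tau\|_{L^2}\asymp\tau^{-3/4},\qquad \min(\mathrm P)-\min(\mathrm P^\tau)\asymp\tau^{-1/2}. \tag{1.3}$$

For rougher conductivities, we use the error

$$E(\tau):=\|\sigma_\tau-\sigma^\star\|_{L^2}^2+\tau\|\operatorname{div}y_\tau\|_{L^2}^2 .$$

If $0<s\le1/2$ and $\sigma^\star$ is of class $H^{2s}$ near $\Gamma$, then, in the same setting,

$$\sum_{k\ge0}2^{ks}E(2^k)<\infty\quad\Longleftrightarrow\quad\sigma^\star\in H^s(\Omega). \tag{1.4}$$

Generic smooth solenoidal sources behave differently. At low frequencies they admit only constant feasible controls, and Theorem 5.2 gives rates for this case.

These results cannot be obtained from a Lagrange multiplier. In the full generality of [21], we show that the constraint qualification assumed there is never satisfied (Proposition 3.1). Moreover, the optimality system forces the control to lie in $H^1_{\rm loc}(\Omega)$ (Theorem 3.1). This regularity, which was not expected in [21], yields our lower bounds.

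For the upper bounds, we read the gauge constraint as a pair of transport equations for the conductivity along $\operatorname{Re}y^\star$ and $\operatorname{Im}y^\star$. Two vector fields never form an elliptic system in three dimensions. Generically, however, they satisfy Hörmander's condition, and an average over the state recovers the rate of an elliptic system. The upper bounds do not cover polyhedral domains or discontinuous permeabilities.

The closest works are [20, 21] and the paper of Fuica, Lepe, and Venegas [6], which gives finite element estimates for finitely many control parameters and has no gauge constraint. For inequality state constraints, penalty rates under quadratic growth and a linearized Slater condition can be found in [12]. We know of no earlier rate for the controls of (P$^\tau$).

Several of our tools have classical origins. Transport equations for an unknown coefficient go back to Richter [18]. See [4] for Maxwell's equations with internal data, and [22] for the recovery of a weight from bracket-generating fields. The genericity of Hörmander's condition [9] for volume-preserving fields goes back to Lobry [15]. Our averaging argument adapts the proof of the velocity averaging lemmas [5, 8], in the spirit of Kaufman's projection argument [13]. Equivalences between rates and smoothness are familiar from Tikhonov regularization [16].

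Section 2 fixes the notation. Section 3 contains the results that need no additional assumptions. Section 4 proves the stability of the constraint, and Section 5 derives the rates.

## 2 Notation

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\int$ for integration over $\Omega$, unless another domain is indicated. The dot product on $\mathbb C^3$ is bilinear. Constants $C,c>0$ do not depend on $\tau\ge1$, and $\asymp$ denotes two-sided bounds for large $\tau$. Set

$$V:=H_0(\operatorname{curl})\cap H(\operatorname{div}),\qquad D:=\{\varphi\in H_0^1(\Omega;\mathbb C):\Delta\varphi\in L^2\},\qquad \mathcal U_{ad}:=\{\sigma\in L^\infty(\Omega):0\le\sigma\le\sigma_{\max}\}.$$

Then $\nabla D\subset V$ and $\Delta D=L^2$. We use the symmetric bilinear form

$$a_\sigma(u,v):=\int\mu^{-1}\operatorname{curl}u\cdot\operatorname{curl}v+\hat c\operatorname{div}u\operatorname{div}v+i\omega\sigma\,u\cdot v .$$

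It satisfies $\operatorname{Re}a_\sigma(u,\bar u)\ge c\|u\|_V^2$, uniformly in real $\omega$ and $\sigma$ [21, Lemma 3.1]. For $f\in L^2$, let $R_\sigma f\in V$ solve $a_\sigma(R_\sigma f,v)=\int f\cdot v$ for all $v\in V$. The operator $R_\sigma$ is symmetric with respect to $\int f\cdot g$. The weak solution of (1.1) is $S(\sigma):=R_\sigma j$, and

$$S(\sigma)-S(\sigma^\star)=-i\omega R_\sigma\big((\sigma-\sigma^\star)S(\sigma^\star)\big). \tag{2.1}$$

A control $\sigma\in\mathcal U_{ad}$ is *feasible* if $\operatorname{div}S(\sigma)=0$. We assume that one exists. Then (P) and (P$^\tau$) have solutions, and $(y_\tau,\sigma_\tau)$ denotes any global solution of (P$^\tau$). If (P) has a unique solution $(y^\star,\sigma^\star)$, then $\sigma_\tau\to\sigma^\star$ in $L^2$ [21, Corollary 4.1].

## 3 Grad-div regularization

**Lemma 3.1.** *Let $\sigma\in\mathcal U_{ad}$, $f\in L^2$, and $u=R_\sigma f$. Then $\operatorname{div}u\in H_0^1$ and*

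$$\hat c\,\Delta\operatorname{div}u=\operatorname{div}(i\omega\sigma u-f).$$

*If $\Gamma$ and $\mu$ are smooth, then $R_0:H^k\to H^{k+2}$ is bounded for every integer $k\ge0$, and $\|R_\sigma f\|_{H^2}\le C(1+|\omega|)\|f\|$.*

*Proof.* Let $\psi\in H_0^1$ solve $\hat c\Delta\psi=\operatorname{div}(i\omega\sigma u-f)$. Testing the equation for $u$ with $\nabla\varphi$ gives $\int(\operatorname{div}u-\psi)\Delta\varphi=0$ for all $\varphi\in D$. Hence $\operatorname{div}u=\psi$.

In the smooth case, let $\sigma=0$ and $f\in H^k$. Dirichlet regularity gives $\operatorname{div}u\in H^{k+1}$. The field $b=\operatorname{curl}u$ therefore satisfies $\operatorname{curl}(\mu^{-1}b)\in H^k$, $\operatorname{div}b=0$, and $b\cdot n=0$. An $L^2$ field with curl and divergence in $H^m$ and zero normal or tangential trace belongs to $H^{m+1}$ [2, Corollary 2.15]. Repeated use of this result gives $b\in H^{k+1}$ and $u\in H^{k+2}$. Finally, $R_\sigma f=R_0(f-i\omega\sigma R_\sigma f)$. □

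### 3.1 KKT optimality system

For $y=S(\sigma)$, $p\in V$, and $\lambda\in L^2(\Omega;\mathbb C)$, consider

$$a_\sigma(p,v)=\int\overline{(y-y_d)}\cdot v+\int\lambda\operatorname{div}v\quad\forall v\in V,\qquad \sigma=\mathbb P_{[0,\sigma_{\max}]}\Big(\frac\omega\varkappa\operatorname{Re}[i\,y\cdot p]\Big), \tag{3.1}$$

where $\mathbb P$ is the pointwise projection. Solutions of (P$^\tau$) satisfy (3.1) with $\lambda=\tau\,\overline{\operatorname{div}y_\tau}$ [21, Theorem 4.1]. For (P), this system is derived in [21, Theorem 3.2] under Assumption 3.1 of that paper. That assumption requires in particular that $\nabla D\subset S'(\sigma^\star)L^\infty(\Omega)$.

**Proposition 3.1.** *This inclusion fails for all data and all $\sigma^\star\in\mathcal U_{ad}$.*

*Proof.* By Lemma 3.1, the field $S'(\sigma^\star)h=-i\omega R_{\sigma^\star}(hS(\sigma^\star))$ has its divergence in $H_0^1$. The inclusion would give $L^2=\Delta D\subset H_0^1$. □

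**Theorem 3.1.** *For every open $U\Subset\Omega$, all solutions of (3.1) satisfy*

$$\|\sigma\|_{H^1(U)}\le C_U(1+\|\lambda\|).$$

*In particular, an optimal control of (P) that is not in $H^1_{\rm loc}(\Omega)$ has no multiplier $\lambda\in L^2$.*

*Proof.* All bounds on $y$ below are uniform in $\sigma\in\mathcal U_{ad}$. By Lemma 3.1, $\operatorname{div}y$ is bounded in $H_0^1\subset L^6$, and

$$f:=\operatorname{curl}\mu^{-1}\operatorname{curl}y=j-i\omega\sigma y+\hat c\nabla\operatorname{div}y$$

is bounded in $L^2$. Recall also that $V\hookrightarrow H^1_{\rm loc}$.

We first show that $y$ is locally bounded (cf. [11]). On a ball compactly contained in $\Omega$, write $\mu^{-1}\operatorname{curl}y=b+\nabla q$, where $b\in H^1\subset L^6$ and $\operatorname{curl}b=f$. Then $\operatorname{div}(\mu\nabla q)=-\operatorname{div}(\mu b)$. By the De Giorgi–Nash theorem [7, Theorem 8.24], $q$ is locally Hölder continuous with some exponent $\alpha\in(0,1/2]$. Caccioppoli's inequality then gives $\int_{B_r}|\nabla q|^2\le Cr^{1+2\alpha}$ locally. For a cutoff $\chi$ supported in the ball, the function $g=|\operatorname{curl}(\chi y)|+|\operatorname{div}(\chi y)|$ thus satisfies $\int_{B_r}g\le Cr^{2+\alpha}$ on all balls. Consequently,

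$$|\chi y|\le C|x|^{-2}*g\le C.$$

Next let $U\Subset U'\Subset\Omega$, and let $\eta\in C_c^\infty(U')$ be real. Testing the definition of $f$ with $\eta^2\bar y$ gives $\|\eta\operatorname{curl}y\|\le C\|\eta\|_{H^1}$. Also, $\|\eta\operatorname{div}y\|\le C\|\eta\|_{L^3}$. Since $\|\nabla v\|^2=\|\operatorname{curl}v\|^2+\|\operatorname{div}v\|^2$ for compactly supported fields, we obtain

$$\|\eta y\|_{H^1}\le C\|\eta\|_{H^1}.$$

By density, this holds for all $\eta\in H_0^1(U')$. Applying it to the localized components of $p$ gives $\|y\cdot p\|_{H^1(U)}\le C\|p\|_V\le C(1+\|\lambda\|)$. The projection is Lipschitz, so the assertion follows. □

Define $M_U(u,t):=\sup_{|e|\le t}\|u(\cdot+e)-u\|_{L^2(U)}$.

**Corollary 3.1.** *For every $\sigma^\star\in\mathcal U_{ad}$, $U\Subset\Omega$, and $0<t<\frac12\operatorname{dist}(U,\Gamma)$,*

$$M_U(\sigma^\star,t)\le2\|\sigma_\tau-\sigma^\star\|+Ct\big(1+\tau\|\operatorname{div}y_\tau\|\big). \tag{3.2}$$

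*If $0<s<1$ and $\sum_k2^{ks}E(2^k)<\infty$, then $\sigma^\star\in H^s_{\rm loc}(\Omega)$.*

*Proof.* Theorem 3.1 and the triangle inequality give (3.2). The choice $t=\tau^{-1/2}$ yields $M_U(\sigma^\star,\tau^{-1/2})^2\le C(E(\tau)+\tau^{-1})$. Hence $t^{-1-2s}M_U(\sigma^\star,t)^2$ is integrable near zero. This bounds the Gagliardo seminorm on $U$. □

## 4 Stability of the divergence constraint

**From now on, $\Gamma$ is of class $C^\infty$ and $\mu\in C^\infty(\overline\Omega)$.** In particular, $D=H^2\cap H_0^1$. Let

$$\mathcal Y:=\{y\in C^\infty(\overline\Omega;\mathbb C^3):\operatorname{div}y=0,\ y\times n=0\text{ on }\Gamma\}.$$

For $y\in\mathcal Y$, we regard $X_1=\operatorname{Re}y$ and $X_2=\operatorname{Im}y$ as first-order operators and set

$$T\varphi:=\operatorname{Re}(y\cdot\nabla\varphi)=X_1\varphi_1+X_2\varphi_2\quad(\varphi=\varphi_1-i\varphi_2),\qquad Z:=\{x\in\Gamma:y(x)=0\}.$$

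**Assumption 4.1.** The field $y\in\mathcal Y$ and the control $\sigma^\star$ satisfy the following conditions.

- **(A1)** The fields $X_1,X_2$ and their iterated brackets span $\mathbb R^3$ at every point of $\Omega$.
- **(A2)** At every point of $Z$, the Jacobian matrices of $X_1,X_2$ generate the Lie algebra $\mathfrak{sl}_3(\mathbb R)$.
- **(A3)** There is $\varphi_0\in C_c^\infty(\Omega;\mathbb C)$ with $T\varphi_0=0$ and $\gamma:=\operatorname{Im}\int\sigma^\star R_0y\cdot\nabla\varphi_0\ne0$.

None of these conditions involves $\omega$, $\varkappa$, or $y_d$.

### 4.1 Genericity

**Definition 4.1** (cf. [10]). A property holds for *almost every* $y\in\mathcal Y$ if it holds outside a Borel set that meets every translate of some fixed finite-dimensional real subspace in a Lebesgue null set. The subspace is called a *probe*.

Such a property holds on a dense set. Finitely many such properties hold simultaneously for almost every $y$, by Fubini's theorem on the sum of the probes.

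Given $U\Subset\Omega$, choose $\chi\in C_c^\infty(\Omega)$ equal to one on $U$. We will often use the fields

$$u_c:=\tfrac12\operatorname{curl}(\chi\,c\times x)\in\mathcal Y,\qquad c\in\mathbb C^3, \tag{4.1}$$

which equal $c$ on $U$.

**Proposition 4.1.** *Almost every $y\in\mathcal Y$ satisfies (A1) and (A2). If $\sigma^\star\in\mathcal U_{ad}$ is nonconstant, almost every $y\in\mathcal Y$ also satisfies (A3).*

*Proof.* Let $\varrho$ be smooth and positive in $\Omega$, with $\varrho=0$ and $\nabla\varrho=-n$ on $\Gamma$. Let $P$ be spanned by the fields

$$\operatorname{curl}(\varrho^2a),\qquad \operatorname{curl}\big(a-\varrho\,(\operatorname{curl}a)\times\nabla\varrho\big),$$

where $a$ ranges over the complex polynomial fields of degree at most six. Their boundary values are $0$ and $(\operatorname{curl}a\cdot n)n$, respectively. Thus $P\subset\mathcal Y$.

*Condition (A1).* At each interior point $x$, the first family realizes all solenoidal 5-jets. The jets with $X_1(x)=X_2(x)=0$ have codimension six. If $X_1(x)\neq0$, the linear map

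$$X_2\mapsto\big(\operatorname{ad}_{X_1}^lX_2(x)\big)_{0\le l\le5}\in\mathbb R^{3\times6}$$

is onto. Indeed, in affine coordinates with $x=0$ and $X_1(0)=e_1$, it is triangular and invertible on the span of the solenoidal fields

$$x_1^le_1-lx_1^{l-1}x_2e_2,\qquad x_1^le_2,\qquad x_1^le_3,\qquad 0\le l\le5.$$

The case $X_2(x)\ne0$ is symmetric. Matrices of rank at most two have codimension four in $\mathbb R^{3\times6}$. So (A1) can fail only where the 5-jet lies in a finite union of submanifolds of codimension at least four. By parametric transversality, the jet of $y+p$ avoids this union on the three-dimensional set $\Omega$ for almost every $p\in P$.

*Condition (A2).* In a local orthonormal frame $(e_1,e_2,n)$ on $\Gamma$, set $\alpha_k=\partial_{e_k}(y\cdot n)$ and $\beta_k=e_k\cdot\partial_ny$. At a point of $Z$, the conditions defining $\mathcal Y$ show that the Jacobian of $y$ is

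$$\begin{pmatrix}0&\beta\\ \alpha^T&0\end{pmatrix}.$$

At each boundary point, the map $y\mapsto(y\cdot n,\alpha,\beta)$ sends $P$ onto $\mathbb C^5$. The second family prescribes $(y\cdot n,\alpha)$, and the first changes only $\beta$, in an arbitrary way.

Failure to generate $\mathfrak{sl}_3$ is a real algebraic condition on $(\alpha,\beta)$. To see that it is a proper one, take the matrices $E_{13}+E_{32}$ and $E_{31}+2E_{23}$. Their commutator is $\operatorname{diag}(1,-2,1)$. Brackets with it separate $E_{13},E_{32},E_{31},E_{23}$, and these generate $\mathfrak{sl}_3$. The bad values of $(y\cdot n,\alpha,\beta)$ thus have real codimension at least three, and transversality on the surface $\Gamma$ applies. The exceptional sets in both steps are $F_\sigma$.

*Condition (A3).* We use an elimination related to Rumin's complex [19]. Fix a real field $a\in C_c^\infty(\Omega)^3$, and put $X_3=[X_1,X_2]$ and $\vartheta=\det(X_1,X_2,X_3)$. Let $\psi_k$ be this determinant with its $k$th column replaced by $2\nabla\vartheta\times a+\vartheta\operatorname{curl}a$. Cramer's rule gives $\operatorname{curl}(\vartheta^2a)=\sum_k\psi_kX_k$. Taking the divergence, we find that $T\varphi_0=0$ for

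$$\varphi_0=\varphi_0[y,a]:=(\psi_1+X_2\psi_3)-i(\psi_2-X_1\psi_3).$$

With this choice, $\gamma=\gamma(y)$ is a continuous homogeneous real polynomial of degree eight on $\mathcal Y$. If $\gamma(y_1)\neq0$, then $t\mapsto\gamma(y+ty_1)$ has at most eight zeros for each $y$, so $\mathbb Ry_1$ is a probe. It remains to find one suitable pair $(y_1,a)$.

For the model fields $X_1=e_3$ and $X_2=(\cos x_3,\sin x_3,0)$, the frame $X_1,X_2,X_3$ is orthonormal, $\vartheta=1$, and $\operatorname{curl}X_2=-X_2$. Hence $\operatorname{Im}\int_{\mathbb R^3}\varphi_0=\int_{\mathbb R^3}X_2\cdot a$. Choose $a=a^0$ supported in the unit ball so that this is nonzero, and call the resulting function $\varphi^0$.

Let $\overline{B_{2\varepsilon}(x_0)}\subset\Omega$ and $\xi=(x-x_0)/\varepsilon$. Cutting off a vector potential, we obtain $y_0\in\mathcal Y$ equal to $\varepsilon(X_1+iX_2)(\xi)$ on $B_\varepsilon(x_0)$. For $a(x)=a^0(\xi)$, we have $\varphi_0[y_0,a]=\varepsilon^4\varphi^0(\xi)$. Up to a nonzero factor, the vector $e:=\int\sigma^\star\nabla\varphi_0$ is the gradient at $x_0$ of a mollification of $\sigma^\star$. Since $\sigma^\star$ is nonconstant, $e\ne0$ for some $x_0$ and $\varepsilon$.

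Take $u_c$ from (4.1) with $U=B_\varepsilon(x_0)$, and set $v_c=\operatorname{curl}\mu^{-1}\operatorname{curl}u_c\in\mathcal Y$. Then $v_c=0$ on $U$ and $R_0v_c=u_c$. Thus $\gamma(y_0+v_c)=\gamma(y_0)+\operatorname{Im}(c\cdot e)$, which is nonzero for some $c$. □

### 4.2 The transport equation

The following construction resembles Bogovskiĭ's [3], with flow lines in place of segments.

**Lemma 4.1.** *Let $O$ be $\Omega$ or a half-space. Let $N\subset\overline O$ be relatively open with $N\cap O$ connected, and let $F\subset N$ be compact. Let $X_1,X_2$ be smooth real solenoidal fields on $N$ that satisfy the bracket condition in $N\cap O$. Assume that at each point of $N\cap\partial O$ one of them is transversal to $\partial O$.*

*Then there are a compact set $F'\subset N$ and a constant $C$ such that every real $w\in H^2(O)$ with support in $F$ and zero integral can be written as*

$$w=X_1\varphi_1+X_2\varphi_2,\qquad \varphi_k\in H^2(O)\cap H_0^1(O),\quad \operatorname{supp}\varphi_k\subset F',\quad\|\varphi_k\|_{H^2}\le C\|w\|_{H^2}.$$

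*The same $F'$ and $C$ work for all smooth solenoidal fields sufficiently close to $X_1,X_2$ in $C^4$.*

*Proof.* *Step 1: small interior balls.* Fix $x\in N\cap O$. By Krener's argument ([14]; see also [1, Chapter 8]), there are a composition of flows

$$\Psi_t=e^{t_3X_{i_3}}\circ e^{t_2X_{i_2}}\circ e^{t_1X_{i_1}}$$

and an arbitrarily small $t^0\in\mathbb R^3$ such that $t\mapsto\Psi_t(x)$ has invertible derivative at $t^0$. Put $\Phi_t=\Psi_{t^0}^{-1}\circ\Psi_{t^0+t}$. These maps preserve volume, and $\Phi_0$ is the identity. By the inverse function theorem, there are $\delta>0$ and a ball $B\ni x$ with the following property. For $\xi\in B$, both $t\mapsto\Phi_t(\xi)$ and $t\mapsto\Phi_t^{-1}(\xi)$ map $\{|t|<\delta\}$ diffeomorphically onto sets containing $B$.

Let $w$ be supported in $B$ with zero integral. Choose $\beta\in C_c^\infty(B)$ with integral one, and set

$$w_t(\xi):=w(\xi)\,\beta(\Phi_t\xi)\,|\det\partial_t\Phi_t(\xi)|.$$

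Changing variables through the two diffeomorphisms gives

$$\int_{|t|<\delta}w_t\,dt=w,\qquad\int_{|t|<\delta}w_t\circ\Phi_t^{-1}\,dt=\beta\int_Bw=0.$$

The second identity uses $|\det\partial_t(\Phi_t^{-1}\xi)|=|\det\partial_t\Phi_t|(\Phi_t^{-1}\xi)$, which follows from volume preservation. Hence $w=\int_{|t|<\delta}(w_t-w_t\circ\Phi_t^{-1})\,dt$. The integrand telescopes into six terms of the form

$$u-u\circ e^{-rX_k}=X_k\int_0^ru\circ e^{-r'X_k}\,dr'.$$

All these operations are bounded in $H^2$, which gives the required representation.

*Step 2: interior supports.* A compact subset of $N\cap O$ lies in a connected finite union of balls from Step 1. Split $w$ by a partition of unity. Then move the integrals of the pieces along chains of overlapping balls, using fixed bump functions in the overlaps. This writes $w$ as a finite sum of functions covered by Step 1, with controlled norms.

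*Step 3: the boundary.* Near a point of $N\cap\partial O$, one field $X\in\{\pm X_1,\pm X_2\}$ points inward. For $w$ supported sufficiently near that point, define

$$\varphi(e^{rX}b):=\chi(r)\int_0^rw(e^{r'X}b)\,dr',\qquad b\in\partial O.$$

Here $\chi=1$ for the flow times up to those that meet $\operatorname{supp}w$, and $\chi$ vanishes before the flow box ends. Then $\varphi\in H^2\cap H_0^1$. The function $w-X\varphi=-\chi'(r)\int_0^rw\,dr'$ is bounded in $H^2$, has support in a fixed interior compact set, and has the same integral as $w$. A partition of unity now reduces the lemma to Step 2.

Only finitely many flows and local inversions were used. They persist, with uniform bounds, under small $C^4$ perturbations of the fields. □

Let $W:=\{w\in H^2(\Omega;\mathbb R):w=0\text{ on }Z\}$ and $W_0:=\{w\in W:\int w=0\}$.

**Proposition 4.2.** *If $y\in\mathcal Y$ satisfies (A1) and (A2), then $Z$ is finite, and there is a bounded real-linear operator $Q:W_0\to D$ with $TQw=w$. The same holds for all fields in a $C^4$-neighborhood of $y$ in $\mathcal Y$, with the same number of boundary zeros and a uniform bound for $Q$.*

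*Proof.* Let $x_0\in Z$. By (A2), the Jacobians $L_1,L_2$ of $X_1,X_2$ at $x_0$ have no common kernel. Thus $|y(x)|\ge c|x-x_0|$ near $x_0$, and $Z$ is finite.

Move $x_0$ to the origin, and flatten $\Gamma$ by a volume-preserving map $(x',x_3)\mapsto(x',x_3-g(x'))$ with $\nabla g(0)=0$. As $r\to0$, the fields $X_k(rx)/r$ converge smoothly to $L_kx$ on bounded sets. The limit fields satisfy the bracket condition away from the origin, because $\mathfrak{sl}_3\,x=\mathbb R^3$ for $x\neq0$. On $\{x_3=0\}\setminus\{0\}$ they are normal and do not both vanish. So Lemma 4.1 applies to the rescaled fields, uniformly for $r\le r_0$, with

$$F=\{\tfrac14\le|x|\le2,\ x_3\ge0\},\qquad N=\{\tfrac18<|x|<4,\ x_3\ge0\}.$$

For $k\ge0$, put $r_k=2^{-k}r_0$. Choose $\chi_k=\chi(\cdot/r_k)$, supported in $\{r_k/2\le|x|\le2r_k\}$, with $\sum_k\chi_k=1$ for $0<|x|\le r_0$. Let $\beta_k=r_k^{-3}\beta(\cdot/r_k)$ be a bump function of integral one inside the same half-annulus. Define

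$$|u|_k^2:=\sum_{l=0}^2r_k^{2l-4}\|\nabla^lu\|^2 .$$

Let $w\in W_0$. Since $w(0)=0$, Hardy's inequality bounds $|x|^{-2}w$ and $|x|^{-1}\nabla w$ in $L^2$ by $C\|w\|_{H^2}$. Hence $\sum_k|\chi_kw|_k^2\le C\|w\|_{H^2}^2$. Set

$$m_k:=\sum_{l\ge k}\int\chi_lw,\qquad w_k:=\chi_kw+m_{k+1}\beta_{k+1}-m_k\beta_k .$$

Each $w_k$ has zero integral and support in $r_kF$. Furthermore,

$$|m_k\beta_k|_k\le C\sum_{l\ge k}2^{-7(l-k)/2}|\chi_lw|_l,$$

so $\sum_k|w_k|_k^2\le C\|w\|_{H^2}^2$. The rescaled lemma gives $T\varphi^{(k)}=w_k$ with $|\varphi^{(k)}|_k\le C|w_k|_k$. The supports have bounded overlap, so $\sum_k\varphi^{(k)}$ converges in $D$.

After doing this at every point of $Z$, we are left with a function of zero integral that vanishes in a fixed neighborhood of $Z$. On $\Gamma\setminus Z$, the field $y$ is normal and nonzero. Lemma 4.1 with $N=\overline\Omega\setminus Z$ therefore handles this remainder. Taking the solution of minimal norm makes $Q$ linear.

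Finally, the zeros of $y\cdot n:\Gamma\to\mathbb C$ are nondegenerate. A nearby field has exactly one boundary zero near each of them, and no others. Center the annuli at these zeros and use the uniformity in Lemma 4.1. □

### 4.3 The stability estimate

Let $y^\star\in\mathcal Y$ and $\sigma^\star\in\mathcal U_{ad}$, and define $j$ by (1.2). The objects $T,W,Q$ now refer to $y^\star$. For $\sigma\in\mathcal U_{ad}$, put

$$h=\sigma-\sigma^\star,\qquad z=S(\sigma)-y^\star,\qquad B_{\omega,\sigma}\varphi:=\operatorname{Im}\big(y^\star\cdot R_\sigma(\sigma\nabla\varphi)\big).$$

By Lemma 3.1 and Rellich's theorem, $B_{\omega,\sigma}:D\to W$ is compact. For $\varphi\in D$, the field $p_\varphi:=\nabla\varphi-i\omega R_\sigma(\sigma\nabla\varphi)$ satisfies

$$a_\sigma(p_\varphi,v)=\hat c\int\Delta\varphi\operatorname{div}v\quad\forall v\in V,\qquad\operatorname{Re}(y^\star\cdot p_\varphi)=(T+\omega B_{\omega,\sigma})\varphi. \tag{4.2}$$

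Taking $v=z$ and using (2.1), we obtain the exact identity

$$\int h\,(T+\omega B_{\omega,\sigma})\varphi=-\frac{\hat c}\omega\operatorname{Im}\int\Delta\varphi\,\operatorname{div}S(\sigma). \tag{4.3}$$

**Theorem 4.1.** *Let $(y^\star,\sigma^\star)$ satisfy Assumption 4.1. There are $\omega_0>0$ and a set $\Lambda\subset[\omega_0,\infty)$, with finitely many points in each bounded interval, such that the following holds.*

*(a) For each positive $\omega\notin\Lambda$ there are $\varepsilon,C>0$ such that every $\sigma\in\mathcal U_{ad}$ with $\|h\|\le\varepsilon$ satisfies*

$$\|z\|\le C\|\operatorname{div}S(\sigma)\|,\qquad\Big|\int h\,(T\varphi+w)\Big|\le C\|\operatorname{div}S(\sigma)\|\big(\|\varphi\|_{H^2}+\|w\|_{H^2}\big) \tag{4.4}$$

*for all $\varphi\in D$ and $w\in W$.*

*(b) For $0<\omega<\omega_0$, the only feasible control is $\sigma^\star$.*

*Proof.* Define $A_{\omega,\sigma}:W_0\times\mathbb R\to W$ by

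$$A_{\omega,\sigma}(w,t):=w+\omega B_{\omega,\sigma}Qw+tB_{\omega,\sigma}\varphi_0 .$$

For $\omega\ne0$, this equals $(T+\omega B_{\omega,\sigma})(Qw+t\varphi_0/\omega)$.

(a) The symmetry of $R_0$ gives $\int B_{0,\sigma^\star}\varphi_0=\gamma\ne0$. Thus $A_{0,\sigma^\star}$ is invertible. The family $A_{\omega,\sigma^\star}$ is real analytic in $\omega\in\mathbb R$ and differs from $A_{0,\sigma^\star}$ by compact operators. Apply the analytic Fredholm theorem [17, Theorem VI.14] to its complexification. It shows that $A_{\omega,\sigma^\star}$ is invertible outside a closed discrete set not containing zero. Let $\Lambda$ be the positive part of that set.

The identity

$$R_\sigma(\sigma\nabla\varphi)-R_{\sigma^\star}(\sigma^\star\nabla\varphi)=R_\sigma\Big(h\big[\nabla\varphi-i\omega R_{\sigma^\star}(\sigma^\star\nabla\varphi)\big]\Big)$$

and the embedding $H^1\subset L^6$ give $\|B_{\omega,\sigma}-B_{\omega,\sigma^\star}\|_{D\to W}\le C\|h\|_{L^3}\le C\|h\|^{2/3}$. So $A_{\omega,\sigma}$ has a uniformly bounded inverse for small $\|h\|$. By (4.3),

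$$\|h\|_{W'}\le C\|\operatorname{div}S(\sigma)\|.$$

Using (4.3) once more gives the second estimate in (4.4). By (2.1), $\int z\cdot f=-i\omega\int h\,y^\star\cdot R_\sigma f$ for $f\in L^2$. The real and imaginary parts of $y^\star\cdot R_\sigma f$ lie in $W$, so $\|z\|\le C\|h\|_{W'}$.

(b) Let $\sigma$ be feasible and $\omega\le1$. All constants in this step are independent of $\sigma$ and $\omega$. By (4.3), $h$ annihilates the range of $A_{\omega,\sigma}$. Lemma 3.1 gives $\operatorname{div}R_0y^\star=0$, so

$$w_1:=\operatorname{Im}(R_0y^\star\cdot\nabla\varphi_0)\in W_0.$$

Testing $h$ with $A_{\omega,\sigma}(w_1,0)$ gives $\int hw_1=O(\omega)$. Therefore

$$\int B_{0,\sigma}\varphi_0=\int\sigma w_1=\gamma+O(\omega).$$

For small $\omega$, the inverse of $A_{0,\sigma}$ is thus uniformly bounded. Since $A_{\omega,\sigma}-A_{0,\sigma}=O(\omega)$, the operator $A_{\omega,\sigma}$ is onto. Hence $h$ annihilates $W$, and $h=0$. □

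The same operator yields multipliers for regular conductivities.

**Corollary 4.1.** *Let Assumption 4.1 hold, $\omega\notin\Lambda$, and $\sigma^\star\in W$. Then $(y^\star,\sigma^\star)$ satisfies (3.1) with some $p\in V$ and $\lambda\in L^2$.*

*Proof.* Let $p_0=R_{\sigma^\star}(\overline{y^\star-y_d})$. Since $A_{\omega,\sigma^\star}$ is onto, some $\varphi\in D$ solves

$$(T+\omega B_{\omega,\sigma^\star})\varphi=\frac\varkappa\omega\sigma^\star-\operatorname{Re}(iy^\star\cdot p_0).$$

By (4.2), we may take $p=p_0-ip_\varphi$ and $\lambda=-i\hat c\Delta\varphi$. □

## 5 Divergence penalization

For real $u\in L^2(\Omega)$, define

$$K(\tau,u):=\inf_{\varphi\in D,\ w\in W}\Big\{\|u-T\varphi-w\|^2+\tau^{-1}\big(\|\varphi\|_{H^2}^2+\|w\|_{H^2}^2\big)\Big\}.$$

Its square root is a seminorm in $u$. It decreases to zero as $\tau\to\infty$, because $W$ is dense in $L^2$.

**Lemma 5.1.** *If $(y^\star,\sigma^\star)$ is feasible and (4.4) holds for $\sigma=\sigma_\tau$, then*

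$$E(\tau)+J(y^\star,\sigma^\star)-\min(\mathrm P^\tau)\le C\big(K(\tau,\sigma^\star)+\tau^{-1}\big).$$

*Proof.* By feasibility, $\delta:=J(y^\star,\sigma^\star)-\min(\mathrm P^\tau)\ge0$. Expanding the squares gives

$$\delta+\frac\varkappa2\|h\|^2+\frac12\|z\|^2+\frac\tau2\|\operatorname{div}y_\tau\|^2=-\varkappa\int\sigma^\star h-\operatorname{Re}\int\overline{(y^\star-y_d)}\cdot z .$$

By (4.4), the right-hand side is at most $CE(\tau)^{1/2}\big(K(\tau,\sigma^\star)^{1/2}+\tau^{-1/2}\big)$. Young's inequality completes the proof. □

### 5.1 Approximation estimates

**Lemma 5.2.** *Let $Z$ be finite, $0<s\le1/2$, and $u\in H^{2s}(\Omega)$. Then $\sum_k2^{ks}K(2^k,u)<\infty$. Moreover, $K(\tau,1)\le C\tau^{-3/4}$.*

*Proof.* Extend $u$ to $H^{2s}(\mathbb R^3)$. Put $r=\tau^{-1/4}$ and $\ell=(1+|\xi|^2)^{1/2}$, and let $u_r$ be the part of $u$ with frequencies $\ell\le1/r$. Take $\varphi=0$ and

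$$w=u_r-\sum_{x_0\in Z}u_r(x_0)\,\chi\big((\cdot-x_0)/r\big)\in W,$$

where $\chi$ is smooth with small support and $\chi(0)=1$. The Cauchy–Schwarz inequality gives $\|u_r\|_{L^\infty}^2\le Cr^{-1/2}\int_{\ell\le1/r}\ell^{5/2}|\hat u|^2d\xi$. Therefore

$$K(\tau,u)\le C\big(\|u-u_r\|^2+r^4\|u_r\|_{H^2}^2+r^3\|u_r\|_{L^\infty}^2\big)\le C\int_{\mathbb R^3}\min(1,r\ell)^{5/2}|\hat u|^2\,d\xi .$$

The first claim follows from $\sum_k2^{ks}\min(1,2^{-k/4}\ell)^{5/2}\le C\ell^{4s}$. For the second, replace $u_r$ by $1$. □

In the interior, this lemma needs twice as many derivatives as Corollary 3.1 returns. The next two lemmas remove this loss. Set

$$\Theta_\tau(\ell):=\min\Big(\frac{\ell^3}\tau,\frac1\ell\Big)+\min\Big(1,\frac{\ell^2}\tau\Big)^{3/4},\qquad\theta^2:=\frac1\ell+\frac{\ell^2}\tau .$$

Distinguishing the cases $\ell\le\tau^{1/4}$ and $\ell>\tau^{1/4}$, one finds

$$\min\Big(1,\frac{\ell^4}\tau\Big)\theta^2+\frac{\ell^2}\tau\log(e+\theta^{-2})\le C\,\Theta_\tau(\ell),\qquad1\le\ell\le\tau^{1/2}. \tag{5.1}$$

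**Lemma 5.3.** *Let $0<s\le1/2$, and let $u\in H^s(\Omega)$ be real with compact support in $\Omega$. Then $\sum_k2^{ks}K(2^k,u)<\infty$ for almost every $y\in\mathcal Y$.*

*Proof.* Choose an open set $U$ with $\operatorname{supp}u\subset U\Subset\Omega$. Restricting the infimum in $K$ to $\varphi,w\in C_c^\infty(U)$ defines an upper bound $K_U(\tau,u;y)$. It is upper semicontinuous in $y$, hence Borel, and depends only on $y|_U$. We claim that, for every $y\in\mathcal Y$ and $R>0$,

$$\int_{c\in\mathbb C^3,\,|c|\le R}K_U(\tau,u;y+c)\,dc\le C\int_{\mathbb R^3}\Theta_\tau(\ell)|\hat u(\xi)|^2\,d\xi,\qquad\ell=(1+|\xi|^2)^{1/2}. \tag{5.2}$$

This proves the lemma with the probe (4.1), because $s\le1/2$ gives

$$\sum_k2^{ks}\Theta_{2^k}(\ell)\le C(\ell^{4s-1}+\ell^{2s})\le C\ell^{2s}.$$

Let $b(v,\xi)$ be smooth in $v\in\mathbb C^3\cong\mathbb R^6$ and supported in $\{\ell\le\tau^{1/2}\}$. Write

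$$[b](x):=(2\pi)^{-3/2}\int_{\mathbb R^3}e^{ix\cdot\xi}\,b(y(x)+c,\xi)\,\hat u(\xi)\,d\xi .$$

For fixed $x$, substitute $v=y(x)+c$. Then apply Plancherel's theorem for fixed $v$. With $R'=R+\|y\|_{L^\infty}$, this gives

$$\int_{|c|\le R}\|[b]\|_{L^2(U)}^2\,dc\le\int_{\mathbb R^3}\Big(\int_{|v|\le R'}|b(v,\xi)|^2\,dv\Big)|\hat u(\xi)|^2\,d\xi . \tag{5.3}$$

Derivatives are estimated in the same way, using $\partial_l[b]=[i\xi_lb]+\sum_\nu(\partial_ly_\nu)[\partial_{v_\nu}b]$. Here $\nu$ runs over the six real components.

For $\ell\le\tau^{1/2}$, put

$$\zeta=v\cdot\xi,\qquad G=|\zeta|^2+\ell^2\theta^2,\qquad m=-\frac{i\bar\zeta}G,\qquad\tilde m=1-i\zeta m=\frac{\ell^2\theta^2}G .$$

Since $\ell^2\theta^2\ge\ell\ge1$, differentiation gives, for $k\le2$,

$$|\partial_v^km|\le C\ell^kG^{-1/2},\qquad|\partial_v^k\tilde m|+|\partial_v^{k+1}m|\le C\ell^k\tilde m . \tag{5.4}$$

For $|\xi|\ge1$, the map $v\mapsto\zeta$ sends Lebesgue measure on $\{|v|\le R'\}$ to a measure on $\mathbb C$ with density at most $C\ell^{-2}$ and support in $\{|\zeta|\le C\ell\}$. Hence

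$$\int_{|v|\le R'}\tilde m^2\,dv\le C\theta^2,\qquad\int_{|v|\le R'}G^{-1}\,dv\le C\ell^{-2}\log(e+\theta^{-2})\le C\theta^2 . \tag{5.5}$$

For $|\xi|\le1$, these bounds are immediate.

Choose $\chi\in C_c^\infty(U)$ equal to one on $\operatorname{supp}u$, and set $\varphi=\chi[m]$. Let $u_>$ be the part of $u$ with frequencies $\ell>\tau^{1/2}$. Then $u-(y+c)\cdot\nabla\varphi=\chi u_>+g$, where

$$g=\chi[\tilde m]-\chi\sum_\nu\big((y+c)\cdot\nabla y_\nu\big)[\partial_{v_\nu}m]-\big((y+c)\cdot\nabla\chi\big)[m].$$

Split $g=g'+g''$ by restricting the symbols to $\ell\le\tau^{1/4}$ and $\ell>\tau^{1/4}$, respectively. Take $w=\operatorname{Re}g'$. By (5.3)–(5.5), the integrals over $c$ of

$$\tau^{-1}\|\varphi\|_{H^2}^2,\qquad\tau^{-1}\|g'\|_{H^2}^2,\qquad\|g''\|^2$$

are bounded by integrals of $|\hat u|^2$, over the respective frequency ranges, with the weights

$$C\tau^{-1}\ell^2\log(e+\theta^{-2}),\qquad C\tau^{-1}\ell^4\theta^2,\qquad C\theta^2 .$$

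These are controlled by (5.1). On the frequencies of $u_>$ we have $\Theta_\tau\ge1$. This proves (5.2). □

**Lemma 5.4.** *Let $\Omega_1\Subset\Omega$ have smooth boundary $\Sigma$, and let $a\in C^\infty(\overline\Omega)$ be real. For almost every $y\in\mathcal Y$, we have $K(\tau,a\mathbf 1_{\Omega_1})\le C\tau^{-1/2}$.*

*Proof.* Let $d$ be the signed distance to $\Sigma$, positive in $\Omega_1$, and put $q=y\cdot\nabla d$ near $\Sigma$. By parametric transversality with the probe (4.1), zero is a regular value of $q|_\Sigma:\Sigma\to\mathbb C$ for almost every $y$. For such $y$, the pair $(d,q)$ is a system of local coordinates near each of the finitely many zeros. Thus, for small $\delta$ and all $t>0$,

$$\big|\{|d|<\delta,\ |q|<t\}\big|\le C\delta t^2 . \tag{5.6}$$

Let $H_\ell$ be the convolution of $t\mapsto\max(t,0)$ with an even mollifier scaled to $[-1/\ell,1/\ell]$. Then $P_\ell:=H_{2\ell}-H_\ell$ is supported in that interval, and $|P_\ell^{(k)}|\le C\ell^{k-1}$. Fix a large dyadic number $\ell_0$. For large $\tau$, summing over dyadic $\ell$ gives

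$$a\mathbf 1_{\Omega_1}=aH_{\ell_0}'(d)+\sum_{\ell_0\le\ell\le\tau^{1/2}}aP_\ell'(d)+e_\tau,\qquad\|e_\tau\|^2\le C\tau^{-1/2}.$$

The first term is a fixed element of $W$. For the terms in the sum, set

$$\varphi_\ell=\frac{a\bar q}{|q|^2+\theta^2}P_\ell(d).$$

The residual is

$$g_\ell:=aP_\ell'(d)-y\cdot\nabla\varphi_\ell=\frac{a\theta^2P_\ell'(d)}{|q|^2+\theta^2}-P_\ell(d)\,y\cdot\nabla\frac{a\bar q}{|q|^2+\theta^2}.$$

Since $\ell^{-1}\le\theta^2\le2$, we have, for $k\le2$,

$$|\nabla^k\varphi_\ell|\le\frac{C\ell^{k-1}}{(|q|^2+\theta^2)^{1/2}},\qquad|\nabla^kg_\ell|\le\frac{C\ell^k\theta^2}{|q|^2+\theta^2}.$$

Integration with (5.6) gives $\|\varphi_\ell\|_{H^2}^2\le C\ell\log(e+\theta^{-2})$ and $\|g_\ell\|_{H^k}^2\le C\ell^{2k-1}\theta^2$. Take $w=\operatorname{Re}g_\ell$ if $\ell\le\tau^{1/4}$, and $w=0$ otherwise. By (5.1),

$$K(\tau,aP_\ell'(d))\le C\ell^{-1}\Theta_\tau(\ell).$$

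The lemma follows from the triangle inequality for $K^{1/2}$, because the dyadic sum satisfies

$$\sum_{\ell\le\tau^{1/2}}\big(\ell^{-1}\Theta_\tau(\ell)\big)^{1/2}\le\sum_{\ell\le\tau^{1/2}}\Big(\min(\ell\tau^{-1/2},\ell^{-1})+\ell^{1/4}\tau^{-3/8}\Big)\le C\tau^{-1/4}.\qquad\square$$

### 5.2 Sharp rates

**Theorem 5.1.** *Let $\Gamma$ and $\mu$ be smooth, let $\sigma^\star\in\mathcal U_{ad}$ be nonconstant, and let $0<s\le1/2$. For almost every $y^\star\in\mathcal Y$, there are $\omega_0>0$ and a locally finite set $\Lambda\subset[\omega_0,\infty)$ with the following properties. In them, $j$ is given by (1.2), while $y_d\in L^2$ and $\varkappa>0$ are arbitrary.*

*(a) If $0<\omega<\omega_0$, then $(y^\star,\sigma^\star)$ is the unique solution of (P).*

*Now let $\omega\notin\Lambda$ be any frequency for which $(y^\star,\sigma^\star)$ is the unique solution of (P).*

*(b) For large $\tau$,*

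$$\|y_\tau-y^\star\|\le C\|\operatorname{div}y_\tau\|,\qquad\|y_\tau-y^\star\|_V^2\le C\tau^{-1/2}E(\tau).$$

*(c) Suppose that $\sigma^\star$ is of class $H^{2s}$ in a neighborhood of $\Gamma$ in $\Omega$. Then the equivalence (1.4) holds. If $\sigma^\star\in H^s(\Omega)$, then*

$$E(\tau)+\min(\mathrm P)-\min(\mathrm P^\tau)=o(\tau^{-s}).$$

*(d) Suppose that $\sigma^\star=a_0+\sum_{l=1}^La_l\mathbf 1_{\Omega_l}$, where $a_l\in C^\infty(\overline\Omega)$ and the sets $\Omega_l\Subset\Omega$ have smooth, pairwise disjoint boundaries. Suppose also that $a_l\not\equiv0$ on $\partial\Omega_l$ for some $l\ge1$. Then*

$$\|\sigma_\tau-\sigma^\star\|\asymp\tau^{-1/4},\qquad\|\operatorname{div}y_\tau\|\asymp\tau^{-3/4},\qquad\min(\mathrm P)-\min(\mathrm P^\tau)\asymp\tau^{-1/2}.$$

*Proof.* By Proposition 4.1, we may suppose that Assumption 4.1 holds. Theorem 4.1 then provides $\omega_0$ and $\Lambda$ and proves (a). In the remaining parts, $\sigma_\tau\to\sigma^\star$ in $L^2$. Hence (4.4) and Lemma 5.1 apply for large $\tau$.

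(b) The first bound is contained in (4.4). By (2.1) and Lemma 3.1, $\|y_\tau-y^\star\|_{H^2}\le C\|\sigma_\tau-\sigma^\star\|$. Interpolation gives the second.

(c) If the series converges, Corollary 3.1 and the assumption near $\Gamma$ give $\sigma^\star\in H^s(\Omega)$. Conversely, let $\sigma^\star\in H^s(\Omega)$. A cutoff splits it into a function in $H^{2s}(\Omega)$ and a compactly supported function in $H^s(\Omega)$. Lemmas 5.2 and 5.3 give $\sum_k2^{ks}K(2^k,\sigma^\star)<\infty$ for almost every $y^\star$. By monotonicity, $K(\tau,\sigma^\star)=o(\tau^{-s})$. Both claims now follow from Lemma 5.1.

(d) Lemmas 5.2 and 5.4 give $K(\tau,\sigma^\star)\le C\tau^{-1/2}$ for almost every $y^\star$. Lemma 5.1 yields the three upper bounds.

Let $U$ be a small ball around a point of nonzero jump. Then $M_U(\sigma^\star,t)\ge ct^{1/2}$ for small $t$. Taking $t=\rho\tau^{-1/2}$ in (3.2), with $\rho>0$ fixed, gives

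$$c\rho^{1/2}\le2\tau^{1/4}\|\sigma_\tau-\sigma^\star\|+C\rho\big(\tau^{-1/4}+\tau^{3/4}\|\operatorname{div}y_\tau\|\big)$$

for large $\tau$. For small $\rho$, the upper bound on the divergence gives the lower bound on the control error. For large $\rho$, the upper bound on the control error gives the lower bound on the divergence. Finally, using $\sigma_{2\tau}$ as a competitor in (P$^\tau$), we obtain

$$\min(\mathrm P)-\min(\mathrm P^\tau)\ge\min(\mathrm P^{2\tau})-\min(\mathrm P^\tau)\ge\frac\tau2\|\operatorname{div}y_{2\tau}\|^2\ge c\tau^{-1/2}.\qquad\square$$

**Remark 5.1.** Uniqueness is used only to ensure that $\sigma_\tau$ is close to $\sigma^\star$. Without it, the upper bounds still hold along every subsequence converging to $\sigma^\star$.

### 5.3 Solenoidal sources and an example

By Lemma 3.1, $R_0$ maps the smooth solenoidal fields bijectively onto $\mathcal Y$. In view of Proposition 4.1, the next theorem therefore covers almost every smooth solenoidal source. Its assumptions concern only the data.

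**Theorem 5.2.** *Let $\Gamma$, $\mu$, and $j$ be smooth, let $\operatorname{div}j=0$, and let $R_0j$ satisfy (A1) and (A2). For all sufficiently small $\omega>0$, the feasible controls are exactly the constants in $[0,\sigma_{\max}]$. Moreover, there are constants $c_\tau\in[0,\sigma_{\max}]$ with*

$$\|\sigma_\tau-c_\tau\|^2+\tau\|\operatorname{div}y_\tau\|^2+\min(\mathrm P)-\min(\mathrm P^\tau)\le C\tau^{-3/4}.$$

*Problem (P) has finitely many optimal controls, and the $L^2$ distance from $\sigma_\tau$ to this set is $O(\tau^{-\alpha})$ for some $\alpha>0$.*

*Proof.* For a constant $c\in[0,\sigma_{\max}]$, we have $S(c)=(I+i\omega cR_0)^{-1}R_0j$. Lemma 3.1 and the Neumann series show that $S(c)\in\mathcal Y$ and $\|S(c)-R_0j\|_{C^4}=O(\omega)$. So $c$ is feasible, and Proposition 4.2 applies to $S(c)$ uniformly in $c$ and small $\omega$.

Fix $0\le\beta\in C_c^\infty(\Omega)$ with integral one. Given $\sigma\in\mathcal U_{ad}$, put $c=\int\beta\sigma$, and use $(S(c),c)$ as the reference pair in Section 4.3. Then $\int h\beta=0$. For $w\in W$, take $\varphi=Q(w-\beta\int w)$ in (4.3). This gives

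$$\|h\|_{W'}\le C\omega^{-1}\|\operatorname{div}S(\sigma)\|+C\omega\|h\|_{W'},$$

with $C$ independent of $\sigma$ and $\omega$. For small $\omega$, the last term can be absorbed. Then (4.4) follows as before, now for every $\sigma\in\mathcal U_{ad}$. In particular, every feasible control is constant.

Put $c_\tau=\int\beta\sigma_\tau$ and $f(c)=J(S(c),c)$. The bound $K(\tau,1)\le C\tau^{-3/4}$ in Lemma 5.2 is uniform in $c$. Thus Lemma 5.1 gives

$$\|\sigma_\tau-c_\tau\|^2+\tau\|\operatorname{div}y_\tau\|^2+f(c_\tau)-\min(\mathrm P^\tau)\le C\tau^{-3/4}.$$

Since $f(c_\tau)\ge\min(\mathrm P)\ge\min(\mathrm P^\tau)$, this proves the stated estimate and also $f(c_\tau)-\min(\mathrm P)\le C\tau^{-3/4}$.

The function $f$ is real analytic on $\mathbb R$, and it is nonconstant because $\varkappa>0$. It therefore has finitely many minimizers on $[0,\sigma_{\max}]$, and $f-\min(\mathrm P)$ is bounded below there by a positive multiple of a power of the distance to them. The last assertion follows. □

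We close by showing that the hypotheses of [21, Theorem 4.2] alone allow no rate.

**Example 5.1.** Let $\eta(\tau)>0$ tend to zero as $\tau\to\infty$. Choose integers $N_k\ge16^k$ such that $\eta(N_k)\le4^{-k}$ and $N_k/N_{k-1}$ is an even integer not smaller than $4^k$. Set

$$\sigma^\star(x)=\frac{\sigma_{\max}}2\Big(1+\sum_{k\ge1}2^{-k}\sin(\pi N_kx_1)\Big).$$

Choose $y^\star$ satisfying Assumption 4.1, take $\omega<\omega_0$, and define $j$ by (1.2). The continuous function $\sigma^\star$ is then the unique optimal control.

Translation by $e_1/N_k$ reverses the sign of the $k$th term and leaves the later terms unchanged. It changes the earlier terms by $O(4^{-k})$. Hence $M_U(\sigma^\star,1/N_k)\ge c2^{-k}$ for a fixed ball $U\Subset\Omega$ and large $k$. Now use (3.2) with $\tau=N_k$ and $t=1/N_k$, together with $\tau\|\operatorname{div}y_\tau\|^2\le2\min(\mathrm P)$. It gives $\|\sigma_{N_k}-\sigma^\star\|\ge c2^{-k}-C4^{-k}$. Consequently,

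$$\limsup_{\tau\to\infty}\frac{\|\sigma_\tau-\sigma^\star\|}{\eta(\tau)}=\infty .$$
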